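# On the Decidability of Semantic Importing over a Fixed Import Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantic importing, due to Kazakov and Ponomaryov, lets an ontology reuse the meaning of selected symbols of another ontology. With cyclic imports, entailment is undecidable already in $\mathcal{EL}$. We ask which cycles are responsible. We fix the import graph and the concept and role names imported along each edge, and let the axioms and the queried ontology vary. For every such pattern and every logic between $\mathcal{EL}$ and $\mathcal{ALCIQ}$, we prove that entailment is either in 2ExpTime or RE-complete. It is decidable exactly when, for each role, the edges importing that role, read as inclusion dependencies, admit finite universal models. We prove similar dichotomies for the logics from $\mathcal{ALCHQ}$ or $\mathcal{ALCHIF}$ to $\mathcal{ALCHIQ}$, and from $\mathcal{ALCOIF}$ to $\mathcal{ALCHOIQ}$. All three criteria are decidable.

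## 1 Introduction and Motivation

In an ontology network [Kazakov and Ponomaryov, 2017], an ontology imports a signature $\Sigma$ from another one by keeping only those of its models that agree on $\Sigma$ with a model of the other. Kazakov and Ponomaryov showed that acyclic imports cost at most one exponential, whereas cyclic imports make entailment RE-complete for $\mathcal{EL}$. This does not tell the designer of a particular cyclic network whether it is safe.

Suppose, for instance, that a gene ontology and a disease ontology reuse each other's terms. Their maintainers agree once on the two import signatures and then edit their axioms independently. They want a reasoner that will work whatever axioms they write. Whether one exists depends on the signatures, as the following special cases of our results show ($A,B$ are concept names and $r,s$ are roles).

| The two signatures | $\mathcal{EL}$, $\mathcal{ALCIQ}$ | $\mathcal{ALCHIQ}$ | $\mathcal{ALCHOIQ}$ |
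|---|---|---|---|
| $\{r,A\}$, $\{r,B\}$ | undecidable | undecidable | undecidable |
| $\{r\}$, $\{s\}$ | decidable | undecidable | undecidable |
| $\{A\}$, $\{B\}$ | decidable | decidable | undecidable |
| $\{r,A\}$, $\{r,A,B\}$ | decidable | decidable | decidable |

So importing more can restore decidability. Moreover, two cycles that are safe separately can be unsafe together (Example 1).

We call an import graph together with its signatures a *pattern*, and ask: **for which patterns is entailment decidable?** Signatures consist of concept and role names, and the queried ontology is part of the input.

The answer uses one combinatorial property. A pattern is *bounded* if each of its tree unfoldings folds into a finite part of itself (Definition 2). To each of three ranges of logics we assign certain *critical subpatterns*. If these are all bounded, entailment is decidable. Otherwise it is RE-complete.

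| DLs | Critical subpatterns | If all are bounded | Theorems |
|---|---|---|---|
| $\mathcal{EL}$ – $\mathcal{ALCIQ}$ | for each role, the edges importing it | in 2ExpTime | 1, 4 |
| $\mathcal{ALCHQ}$ or $\mathcal{ALCHIF}$ – $\mathcal{ALCHIQ}$ | the edges importing some role | in 2ExpTime | 2, 4 |
| $\mathcal{ALCOIF}$ – $\mathcal{ALCHOIQ}$ | the whole pattern | in coNExpTime | 3, 5 |

The main difficulty is to prove hardness for *every* unbounded pattern. One ontology may occur on many cycles, and its axioms apply to all its copies, so a reduction cannot simply ignore the unwanted edges. We show that every unbounded pattern has a periodic walk whose stages remain apart under all foldings.

Sections 2 and 3 cover related work and the results we use. Section 4 defines patterns and boundedness. Section 5 constructs the periodic walk, and Section 6 derives the lower bounds from it. Sections 7 and 8 give the decision procedures and assemble the classification.

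## 2 Related Work

The closest work is [Kazakov and Ponomaryov, 2017], from which we take the semantics and the unfolding of a network into renamed copies. It obtains decidability for acyclic networks and for role-free logics, and undecidability through networks designed for the reduction. We know of no earlier classification of import patterns. A question of the same kind has been answered for architectures in distributed synthesis [Finkbeiner and Schewe, 2005].

A role imported all along a cycle resembles a rigid role of a temporal DL, and we borrow several techniques from that area. The tiling reduction for rigid roles and the quasimodel method are standard [Gabbay et al., 2003]. The simulation of unary conjunctive grammars by temporal $\mathcal{EL}$ axioms, adapted in Theorem 1, is due to Bourgaux, Gnatenko and Thomazo [2025]. Degtyarev, Fisher and Lisitsa [2002] use cardinalities of predicates as counters, and Artale et al. [2024] relate non-rigid nominals to counting. In these works the temporal or modal structure is supplied by the logic. Here it must be extracted from an arbitrary pattern and accessed through a fixed set of symbols.

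Boundedness is a case of the existence of finite universal models, that is, of core chase termination [Deutsch et al., 2008]. This property is known to be decidable for guarded and linear rules [Hernich, 2012; Leclère et al., 2019]. Our contribution is that it marks the exact border of decidability for networks. An infinite chase need not have a well-behaved core [Carral et al., 2018], which is why Section 5 first passes to a locally finite part of the unfolding.

## 3 Preliminaries

We use the standard DLs $\mathcal{EL}$ and $\mathcal{ALC}$ and their extensions by role inclusions ($\mathcal H$), nominals ($\mathcal O$), inverse roles ($\mathcal I$), functionality ($\mathcal F$) and qualified number restrictions ($\mathcal Q$). Ontologies in a network are finite. We write $\mathcal I=_\Sigma\mathcal J$ if $\mathcal I$ and $\mathcal J$ have the same domain and interpret the symbols of $\Sigma$ identically. The concepts $\exists r^k.C$ and $\forall r^k.C$ have $k$ nested restrictions.

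We rely on the following results.

**(F1)** The monadic second-order (MSO) theory of the tree of words over a finite alphabet is decidable. If an MSO formula with one free set variable is satisfied in this tree, then it is satisfied by a regular language [Rabin, 1969; 1972].

**(F2)** A *unary conjunctive grammar* has rules $N\to0$, $N\to1$, $N\to N_1+N_2$ and $N\to N_1\cap N_2$. It defines the least sets $L(N)\subseteq\mathbb N$ closed under these rules, where $+$ is elementwise addition. Non-emptiness of $L(N_0)$, for a given grammar and nonterminal $N_0$, is RE-complete [Jeż and Okhotin, 2010]. (General rules reduce to these four forms by adding nonterminals.)

**(F3)** It is RE-complete whether a domino system fails to tile the plane [Berger, 1966], and whether a two-counter machine halts [Minsky, 1967]. By compactness, a domino system that tiles a quadrant tiles the plane.

**(F4)** A Presburger-definable subset of $\mathbb N^k$ is effectively a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_n$ with nonzero *periods* $p_i\in\mathbb N^k$ [Ginsburg and Spanier, 1966].

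**(F5)** Concept satisfiability with respect to an ontology is in ExpTime for $\mathcal{ALCHIQ}$ [Tobies, 2001]. For $\mathcal{ALCHOIQ}$ it is in NExpTime, by translation into two-variable logic with counting [Pratt-Hartmann, 2005].

## 4 Import Patterns

**Definition 1.** A *pattern* $P$ is a finite directed multigraph in which each edge $e$ has a finite set $\Sigma_e$ of concept and role names. The edge *carries* these symbols. We put $\mathrm{sig}(P)=\bigcup_e\Sigma_e$ and call all other symbols *private*.

A *network* $\mathcal N$ over $P$ assigns an ontology $O_v$ to each vertex $v$. A *model agreement* assigns to each $v$ a class $\mu(v)$ of models of $O_v$, all over one domain, such that for every edge $e$ from $v$ to $v'$ and every $\mathcal I\in\mu(v)$, some $\mathcal J\in\mu(v')$ satisfies $\mathcal I=_{\Sigma_e}\mathcal J$. We write $\mathcal I\models_{\mathcal N}O_v$ if $\mathcal I\in\mu(v)$ for some model agreement, and $O_v\models_{\mathcal N}\varphi$ if all such $\mathcal I$ satisfy $\varphi$.

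The problem $\mathrm{Ent}(P,\mathcal L)$ is to decide $O_v\models_{\mathcal N}\varphi$, given an $\mathcal L$-network $\mathcal N$ over $P$, a vertex $v$ and an $\mathcal L$-concept inclusion $\varphi$.

A *subpattern* keeps all vertices and some of the edges, and we identify it with its edge set. The subpattern $P_r$ consists of the edges carrying the role $r$, and $P_{\mathrm{role}}$ of the edges carrying at least one role.

The *unfolding* $U_P(v)$ is the tree of all finite directed paths from $v$, written as words of edges, with repetitions allowed. Its root is the empty path $\varepsilon$. We write $|p|$ for the length of $p$, $\mathrm{last}(p)$ for its final vertex, and $\delta$ for distance in the tree.

Let $p\sim_Xq$ mean that every edge on the tree path between $p$ and $q$ carries $X$. Let $p\sim_\Sigma q$ mean that this holds for all $X\in\Sigma$. Each $\sim_X$-class is a subtree. Its shortest member, called its *top*, is a prefix of all its members.

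**Definition 2.** Let $e$ be an edge leaving $\mathrm{last}(p)$. A node $q$ is an *$e$-successor* of $p$ if $\mathrm{last}(q)$ is the target of $e$ and $p\sim_{\Sigma_e}q$. A set $K\subseteq U_P(v)$ is *closed* if every $p\in K$ has an $e$-successor in $K$ for every such $e$. The pattern $P$ is *bounded* if, for every vertex $v$, some finite closed subset of $U_P(v)$ contains $\varepsilon$.

The child $pe$ is always an $e$-successor of $p$, but there may be others.

In database terms, each vertex is a relation with attributes $\mathrm{sig}(P)$, and an edge $e$ from $v$ to $v'$ is the inclusion dependency $v[\Sigma_e]\subseteq v'[\Sigma_e]$. The unfolding is the oblivious chase of one tuple, and closed sets are its submodels. Thus $P$ is bounded exactly when these dependencies admit finite universal models.

**Proposition 1.** *Boundedness is decidable.*

*Proof.* The set $U_P(v)$, the function $\mathrm{last}$, the relations $\sim_X$, closedness and finiteness are MSO-definable in the tree of words of edges. Apply (F1). ∎

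**Proposition 2.** *Let $P$ be a simple directed cycle and $S=\bigcap_e\Sigma_e$. Then $P$ is bounded iff $\Sigma_e=S$ for some edge $e$.*

*Proof.* Each unfolding is a ray. If $\Sigma_e=S$, cut the ray just before its second traversal of $e$. The last node has the target of the first traversal as an $e$-successor, so the remaining set is closed.

Conversely, suppose $p$ has an $e$-successor $q\ne pe$. Every edge other than $e$ occurs between $p$ and $q$, so $\Sigma_e=S$. If no edge has this signature, the only closed set containing $\varepsilon$ is the whole ray. ∎

**Example 1.** Consider two cycles through a vertex $v$:
$$v\xrightarrow{\{r,A\}}v_1\xrightarrow{\{r,A,B\}}v,\qquad v\xrightarrow{\{r,B\}}v_2\xrightarrow{\{r,A,B\}}v .$$
Each is bounded by Proposition 2, but their union is not. To see this, number the $\sim_A$- and $\sim_B$-classes from the root down, starting with $0$. At a node ending in $v_1$, give the new $B$-class the number of the $A$-class plus one, and proceed symmetrically at $v_2$. Any sequence of successors through the first cycle and then the second increases the number of the $A$-class by two. Hence no finite closed set contains $\varepsilon$.

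If the returning edges instead carry $\{r,A\}$ and $\{r,B\}$, respectively, the union is bounded. Every return can then reuse the node from which the cycle was entered.

Given a network, a *realization* of $K\subseteq U_P(v)$ is a family of models $\mathcal I_p\models O_{\mathrm{last}(p)}$, for $p\in K$, over one domain, such that $X^{\mathcal I_p}=X^{\mathcal I_q}$ whenever $p\sim_Xq$. Let $\theta_p$ rename each symbol $X$ to a copy indexed by the $\sim_X$-class of $p$. Realizations of $K$ correspond to models of
$$O[K]=\bigcup_{p\in K}\theta_p(O_{\mathrm{last}(p)}).$$
For $K=U_P(v)$, this is the renamed import closure of Kazakov and Ponomaryov.

**Lemma 1.** *(a) If $\mathcal I\models_{\mathcal N}O_v$, then $U_P(v)$ has a realization with $\mathcal I_\varepsilon=\mathcal I$. (b) In a realization of a closed set, $\mathcal I_p\models_{\mathcal N}O_{\mathrm{last}(p)}$ for every $p$.*

*Proof.* For (a), choose the models from a model agreement by induction on $|p|$. For (b), the map $\mu(u)=\{\mathcal I_p\mid\mathrm{last}(p)=u\}$ is a model agreement. ∎

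Different subpatterns may fold in different ways. The next lemma combines their foldings.

**Lemma 2.** *Let $Q_1,\dots,Q_k$ be bounded subpatterns of $P$. There is $D\ge1$ such that, for every $v$, the set*
$$T=\{p\in U_P(v)\mid\text{no }Q_i\text{ contains }D+1\text{ consecutive edges of }p\}$$
*includes a closed set containing $\varepsilon$.*

*Proof.* The case $k=0$ is trivial. Otherwise, choose finite sets $F_{i,u}\subseteq U_{Q_i}(u)$ that contain $\varepsilon$ and are closed for $Q_i$. Let $d$ bound the lengths of their members, and read $i$ modulo $k$.

Let $M$ consist of the paths from $v$ of the form
$$q_1f_1q_2f_2\cdots f_{n-1}q_n\qquad(n\ge1),$$
where $f_i$ is an edge outside $Q_i$, and $q_i\in F_{i,u}$ for the vertex $u$ at which $q_i$ starts.

Take such a path $p=p'q_n$ and an edge $e$ leaving $\mathrm{last}(p)$. If $e\notin Q_n$, then $pe\in M$. If $e\in Q_n$, then $q_n$ has an $e$-successor $q$ in the same set $F_{n,u}$, and $p'q\in M$ is an $e$-successor of $p$. So $M$ is closed.

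Any $k(d+1)$ consecutive edges of $p$ include $k$ successive edges $f_i$, and hence an edge outside each $Q_i$. Take $D=k(d+1)$. ∎

## 5 Expressiveness of Unbounded Patterns

We show that an unbounded pattern can keep time, and then that data can be attached to each moment.

**Definition 3.** A *clock* in a subpattern $Q$ of $P$ consists of:

- a closed walk $e_0\cdots e_{\ell-1}$ in $Q$, with $\ell\ge1$, extended periodically to edges $e_t$ with source $v_t$ and signature $\Sigma_t$;
- a set $S$ with $S\subsetneq\Sigma_t$ for all $t$;
- a closed set $K$ in an unfolding of $P$, and a node $p_0\in K$ with $\mathrm{last}(p_0)=v_0$.

Put $K_0=\{p_0\}$, and let $K_{t+1}$ consist of all $e_t$-successors in $K$ of nodes of $K_t$. Call $p$ and $q$ *adjacent* if $p\sim_Xq$ for some $X\in\mathrm{sig}(P)\setminus S$. In particular, each node is adjacent to itself. We require:

**(C1)** If $p\in K_t$ and $p'\in K_{t'}$ are adjacent, then $|t-t'|<\ell$.

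**(C2)** There is a colouring $\chi$ of $\bigcup_tK_t$ with finitely many colours in which distinct nodes adjacent to a common node of $K$ have different colours.

A subpattern $Q$ is *upward closed* if $e\in Q$ and $\Sigma_e\subseteq\Sigma_f$ imply $f\in Q$, for all edges $f$ of $P$. The subpatterns $P_r$, $P_{\mathrm{role}}$ and $P$ are upward closed.

**Lemma 3.** *Every unbounded upward closed subpattern $Q$ has a clock.*

*Proof.* **Step 1: choosing $S$.** For $S\subseteq\mathrm{sig}(P)$, let $Q[S]=\{e\in Q\mid S\subseteq\Sigma_e\}$. Choose $S$ maximal such that $Q[S]$ is unbounded, and put
$$Q'=\{e\in Q\mid S\subsetneq\Sigma_e\}.$$
This subpattern is upward closed. We claim that it is unbounded.

Suppose instead that every $U_{Q'}(u)$ has a finite closed set $F_u\ni\varepsilon$. Fix $v$. For each $u$ reachable from $v$ in $Q[S]$, choose a path $p_u\in U_{Q[S]}(v)$ ending in $u$, with $p_v=\varepsilon$. The finite set $\bigcup_up_uF_u$ has successors for all edges of $Q'$. For an edge with signature exactly $S$ and target $u$, the node $p_u$ is a successor, because all nodes of $U_{Q[S]}(v)$ are $\sim_S$-equivalent. So $Q[S]$ is bounded, a contradiction.

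Fix $v$ such that $U'=U_{Q'}(v)$ has no finite closed set containing $\varepsilon$. In Steps 2–4, closedness refers to $Q'$.

**Step 2: a regular minimal closed set.** For each $X\in\mathrm{sig}(P)\setminus S$, the edges of $Q'$ carrying $X$ form $Q[S\cup\{X\}]$, which is bounded by maximality. Apply Lemma 2 to $Q'$ and these subpatterns, obtaining $D$ and $T\subseteq U'$.

For such an $X$, every node of $T$ lies at most $D$ edges below the top of its $\sim_X$-class. Thus adjacent nodes of $T$ have a common prefix at most $D$ edges above each of them. In particular, each node of $T$ has finitely many adjacent nodes in $T$. Successors along edges of $Q'$ are adjacent, so there are also finitely many of them in $T$.

It follows that the intersection of a chain of closed subsets of $T$ is closed. By Zorn's lemma, there is a minimal closed $M\subseteq T$ containing $\varepsilon$. Being such a set is MSO-definable, so by (F1) we can take $M$ regular. It is infinite by the choice of $v$.

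By minimality, every node of $M$ is reachable from $\varepsilon$ by successor steps within $M$. Let $d(p)$ be the distance of $p$ from $\varepsilon$ in the adjacency graph on $M$. Each set $\{p\in M\mid d(p)\le n\}$ is finite.

**Step 3: foldings preserve $d$.** A *folding* is a map $h:U'\to M$ such that $h(\varepsilon)=\varepsilon$ and $h(pe)$ is always an $e$-successor of $h(p)$. Since $M$ is closed, any such map defined on the prefixes of one path extends to a folding.

A folding preserves $\mathrm{last}$. It preserves each $\sim_X$, because this relation is generated by parent–child pairs. Hence it preserves successors and adjacency. We claim that
$$d(h(p))=d(p)\qquad\text{for all }p\in M.\tag{1}$$

Preservation of adjacency gives $d(h(p))\le d(p)$. So the orbit $p,h(p),h^2(p),\dots$ is finite, and $h^{n!}(p)$ has an eventual value $g(p)$. The map $g:M\to M$ fixes $\varepsilon$, preserves $\mathrm{last}$ and successors, and satisfies $g\circ g=g$. Its image is closed and so equals $M$. A surjective idempotent map is the identity. Therefore $d(p)=d(g(p))\le d(h(p))$, which proves (1).

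A parent and its child in $U'$ are adjacent, so we also have
$$|d(h(p))-d(h(q))|\le\delta(p,q)\qquad\text{for all }p,q\in U'.\tag{2}$$

**Step 4: linear growth.** Since $M$ is regular and infinite, it contains the words $\beta_n=xw^nz$ for all $n\ge0$, for some $x,z$ and some nonempty closed walk $w$.

Let $m\ge n$. On a shortest adjacency path in $M$ from $\varepsilon$ to $\beta_m$, let $q$ be the first node with prefix $xw^n$. Its predecessor on this path, if any, lacks that prefix, so $|q|\le|xw^n|+D$. Hence $\delta(q,\beta_n)\le D+|z|$, and (1) and (2) give $d(q)\ge d(\beta_n)-D-|z|$.

Each step from $q$ towards $\beta_m$ changes the length of the word by at most $D$. Consequently,
$$d(\beta_m)\ \ge\ d(q)+\frac{|\beta_m|-|q|}{D}\ \ge\ d(\beta_n)+\frac{m-n}{D}-(D+|z|+1).\tag{3}$$

**Step 5: the clock.** Let $K\subseteq U_P(v)$ consist of $M$ and of all paths with a prefix $pf$, where $p\in M$ and $f\notin Q'$. This set is closed for $P$.

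For $e\in Q'$, every $e$-successor in $K$ of a node of $M$ lies in $M$. Otherwise the tree path between the two nodes would contain an edge $f\notin Q'$ with $\Sigma_e\subseteq\Sigma_f$, contrary to upward closure.

Let $e_0e_1\cdots=www\cdots$, and let $p_0$ be the image of $x$ under some folding. Then $K_t\subseteq M$, and each $p\in K_t$ equals $h(xe_0\cdots e_{t-1})$ for some folding $h$. Put $n=\lfloor t/|w|\rfloor$. By (1) and (2),
$$|d(p)-d(\beta_n)|\le|w|+|z|.$$
If $p\in K_t$ and $p'\in K_{t'}$ are adjacent, the corresponding values $d(\beta_n)$ and $d(\beta_{n'})$ thus differ by at most $1+2|w|+2|z|$. By (3), $|t-t'|$ is bounded by a constant. Taking for $\ell$ a larger multiple of $|w|$ gives (C1).

For (C2), let $p\sim_Xq\sim_Yp'$ with $p,p'\in M$ and $X,Y\in\mathrm{sig}(P)\setminus S$. The tops $a$ and $a'$ of these two classes are prefixes of $q$. By symmetry, assume that $a$ is a prefix of $a'$. The edges between $a$ and $a'$ carry $X$ and lie on $p'\in T$, so there are at most $D$ of them. Hence $\delta(p,p')\le3D$. The tree has bounded degree, so finitely many colours suffice to distinguish any two nodes within this distance. ∎

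For the rest of this section and the next, fix a clock. The index $j$ ranges over residues modulo $\ell$, and a time $t$ used in its place is read modulo $\ell$.

A node $q\in K$ *shows* $t$ if $q\sim_{\Sigma_t}p$ for some $p\in K_t$. The node $p_0$ shows $0$, and the following hold.

**(S1)** A node shows at most one time in each residue class. Indeed, two witnesses for the same residue are adjacent, so (C1) applies.

**(S2)** If $q$ shows $t$ and $\mathrm{last}(q)=v_{t+1}$, then $q\in K_{t+1}$, so $q$ shows $t+1$.

The signatures of a pattern are fixed, but our reductions need arbitrarily many predicates. We encode these by short role paths.

Suppose each $\Sigma_j$ contains a role $r_j$. Put $\Gamma_j=\Sigma_j\setminus\{r_j\}$. Write $\widehat X=X$ for a concept name and $\widehat X=\exists X.\top$ for a role, and let $G_j$ be the conjunction of all $\widehat X$ with $X\in\Gamma_j$. For a finite alphabet $\Lambda$, choose distinct positive integers $k(j,a)$, where $a\in\Lambda$, and an integer $k^*$ above all of them. With $k=k(j,a)$, define the concept $[j,a]$ in one of two ways:
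$$[j,a]=\exists r_j.(G_j\sqcap\exists r_j^{k}.G_j),\tag{4}$$
$$[j,a]=\exists r_j^{k^*}.\top\sqcap\exists r_j.(G_j\sqcap\exists r_j^{k}.\top\sqcap\forall r_j^{k+1}.\bot).\tag{5}$$
In both cases, $[j,a]$ uses only symbols of $\Sigma_j$.

A *history* consists of a nonempty set $\Delta$, a relation $R\subseteq\Delta^2$, and sets $a(t)\subseteq\Delta$ for $a\in\Lambda$ and $t\ge0$.

**Lemma 4.** *Given a history, assume one of the following.*

- *Definition (4) is used, and all $r_j$ are the same role $r$.*
- *Definition (5) is used, and every element of $\Delta$ has an $R$-successor.*

*Then there are interpretations $\mathcal I_q$, for $q\in K$, over a common domain including $\Delta$, with these properties.*

1. *$X^{\mathcal I_q}$ depends only on the $\sim_X$-class of $q$.*
2. *The $r_j$-edges of $\mathcal I_q$ that end in $\Delta$ are exactly the pairs in $R$.*
3. *$[j,a]^{\mathcal I_q}=a(t)$ if $q$ shows a time $t\equiv j$, and $[j,a]^{\mathcal I_q}=\emptyset$ if it shows no such time.*
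4. *If $R$ is inverse functional, then so is every role in $\mathcal I_q$.*

*Proof.* For each tuple $g=(t,p,a,y)$ with $p\in K_t$ and $y\in a(t)$, add new elements $g_0,\dots,g_k,g_0',g_k'$, where $k=k(t,a)$. In $\mathcal I_q$, put $R$ into every $r_j$. Then, for each $g$:

- if $q\sim_{r_t}p$, add the path $y,g_0,\dots,g_k$ to $r_t$;
- if $X\in\Gamma_t$ and $q\sim_Xp$, add $g_0$ and $g_k$ to $X$ when $X$ is a concept name, and add $(g_0,g_0')$ and $(g_k,g_k')$ to $X$ when it is a role.

Nothing else is added. Properties 1, 2 and 4 are immediate.

For property 3, we claim that $[j,a]^{\mathcal I_q}$ consists of the last components $y$ of the tuples $(t,p,a,y)$ with $t\equiv j$ and $q\sim_{\Sigma_t}p$. These elements satisfy $[j,a]$ by construction. It remains to exclude other elements.

Consider (4). First, $\Gamma_j\neq\emptyset$. Otherwise $S=\emptyset$, and all nodes of the nonempty sets $K_t$ would be adjacent through $r$, violating (C1). Since $r\notin\Gamma_j$, only endpoints $g_0$ and $g_k$ can satisfy $G_j$. The latter have no $r$-successor. So the witness for the outer restriction in (4) is some $g_0$, and its path has length exactly $k(j,a)$.

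Consider (5). No path of length $k^*$ in a single role starts at a new element, so the first conjunct holds exactly on $\Delta$. Elements of $\Delta$ have arbitrarily long outgoing paths and cannot witness the second conjunct. The witness is therefore again some $g_0$ whose path has length exactly $k(j,a)$.

In either case, this length identifies the residue and the letter of $g$. The edge into $g_0$ comes from $y$ and shows that $q\sim_{r_j}p$. Membership of $g_0$ in $G_j$ shows that $q\sim_{\Gamma_j}p$. This proves the claim, and (S1) gives property 3. ∎

## 6 Hardness Results

In each reduction, the ontology at a vertex $v$ is the union of the axioms given for those $j$ with $v_j=v$. Vertices outside the clock's walk receive the empty ontology. Only finite data from the clock enter the axioms, and these data are fixed with $P$.

If $\mathcal J_0\models_{\mathcal N}O_{v_0}$, then a model agreement provides models $\mathcal J_t\models O_{v_t}$ with $\mathcal J_t=_{\Sigma_t}\mathcal J_{t+1}$. We call this sequence a *run* from $\mathcal J_0$.

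**Theorem 1.** *If $P_r$ is unbounded for some role $r$, then $\mathrm{Ent}(P,\mathcal{EL})$ is RE-hard.*

*Proof.* Take a clock in $P_r$, and use (4) with $r_j=r$. We adapt the grammar encoding of Bourgaux, Gnatenko and Thomazo [2025]. Given a grammar as in (F2), let $\Lambda$ contain each nonterminal $N$, a tag $\bar N$ for it, and two letters $Z$ and $F$. For each $j$, take the axioms
$$\begin{aligned}
[j,Z]&\sqsubseteq[j,N]&&\text{for }N\to0,\\
[j-1,Z]&\sqsubseteq[j,N]&&\text{for }N\to1,\\
[j,N_1]\sqcap[j,N_2]&\sqsubseteq[j,N]&&\text{for }N\to N_1\cap N_2,\\
\exists r.([j,\bar N_1]\sqcap[j,N_2])&\sqsubseteq[j,N]&&\text{for }N\to N_1+N_2,\\
[j,N]&\sqsubseteq\exists r.([j,Z]\sqcap[j,\bar N])&&\text{for all }N,\\
[j-1,\bar N]&\sqsubseteq[j,\bar N]&&\text{for all }N,
\end{aligned}$$
together with $[j,N_0]\sqsubseteq[j,F]$ and $[j,F]\sqsubseteq[j-1,F]$. We show that
$$O_{v_0}\models_{\mathcal N}[0,Z]\sqsubseteq[0,F]\quad\text{iff}\quad L(N_0)\ne\emptyset.$$

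Consider any run. The role $r$ has the same interpretation throughout it. Put $a(t)=[t,a]^{\mathcal J_t}=[t,a]^{\mathcal J_{t+1}}$. By induction on derivations, $y\in Z(t)$ and $n\in L(N)$ imply $y\in N(t+n)$.

Only addition needs comment. Let $n=n_1+n_2$ with $n_i\in L(N_i)$. By induction, $y\in N_1(t+n_1)$, so $y$ has an $r$-successor $y'\in Z(t+n_1)\cap\bar N_1(t+n_1)$. By induction again and persistence of tags, $y'\in N_2(t+n)\cap\bar N_1(t+n)$. Hence $y\in N(t+n)$.

If $n\in L(N_0)$, we obtain $Z(0)\subseteq N_0(n)\subseteq F(n)\subseteq F(0)$, as required.

Now suppose $L(N_0)=\emptyset$. Define a history on the pairs $(s,N)$ of a natural number and a nonterminal by
$$\begin{gathered}
Z(t)=\{(s,N')\mid s=t\},\qquad N(t)=\{(s,N')\mid t-s\in L(N)\},\\
\bar N(t)=\{(s,N')\mid N'=N\},\qquad F(t)=\emptyset,\\
R=\{((s,N'),(t,N))\mid t-s\in L(N)\}.
\end{gathered}$$
Take the interpretations of Lemma 4, and let $\mathrm{last}(q)=v_j$.

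The axioms mentioning only the index $j$ are vacuous if $q$ shows no time $t\equiv j$. Otherwise they hold by the definition of the history and properties 2 and 3. The axioms with $j-1$ on the left are vacuous unless $q$ shows a time $t\equiv j-1$. In that case it shows $t+1$ by (S2), and they again hold by the definition of the history. The axiom $[j,F]\sqsubseteq[j-1,F]$ is always vacuous.

Thus we have a realization of $K$. In $\mathcal I_{p_0}$, the concept $[0,Z]$ is nonempty and $[0,F]$ is empty. By Lemma 1, the entailment fails. ∎

Role inclusions together with counting can transfer a chain from one role to another. A common role on all edges is then unnecessary.

**Theorem 2.** *If $P_{\mathrm{role}}$ is unbounded, then $\mathrm{Ent}(P,\mathcal{ALCHQ})$ and $\mathrm{Ent}(P,\mathcal{ALCHIF})$ are RE-hard.*

*Proof.* Take a clock in $P_{\mathrm{role}}$, choose roles $r_j\in\Sigma_j$, and use (5). Let $(\Lambda,H,V)$ be a domino system with horizontal and vertical matching relations $H$ and $V$. Put $C_j=\bigsqcup_{a\in\Lambda}[j,a]$. With private roles $s_j$, take the axioms
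$$C_j\sqsubseteq\exists r_j.C_j\sqcap{\le}1\,r_j.C_j,\qquad C_{j-1}\sqsubseteq C_j\sqcap\exists s_j.C_{j-1},\tag{6}$$
$$s_j\sqsubseteq r_{j-1},\qquad s_j\sqsubseteq r_j,$$
$$[j,a]\sqcap\exists r_j.[j,b]\sqsubseteq\bot\quad\text{for }(a,b)\notin H,$$
$$[j-1,a]\sqcap[j,b]\sqsubseteq\bot\quad\text{for }(a,b)\notin V.$$
We claim that $O_{v_0}\models_{\mathcal N}C_0\sqsubseteq\bot$ iff the plane cannot be tiled.

Suppose a run has $C_0^{\mathcal J_0}\ne\emptyset$. Then $\mathcal J_0$ has an infinite $r_0$-chain $x_0,x_1,\dots$ in $C_0$. By induction, the same elements form an $r_t$-chain in $C_t$ in $\mathcal J_t$. Indeed, $x_{i+1}$ is then the only $r_t$-successor of $x_i$ in $C_t$, both in $\mathcal J_t$ and in $\mathcal J_{t+1}$. It must be the $s_{t+1}$-successor required by (6), so it is an $r_{t+1}$-successor too. Also, $C_t\sqsubseteq C_{t+1}$ holds in $\mathcal J_{t+1}$.

Place at $(i,t)$ any tile $a$ with $x_i\in[t,a]^{\mathcal J_t}$. The last two families of axioms make this a tiling of a quadrant.

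Conversely, given a tiling of the plane, let $\Delta=\mathbb Z$, let $R$ be the successor relation, and let $a(t)$ be the set of positions of $a$ in row $t$. Apply Lemma 4, and interpret every $s_j$ as $R$. Properties 2 and 3 and (S2) verify the axioms, by the same case distinction as in Theorem 1. Since $C_0$ is nonempty at $p_0$, the entailment fails.

For $\mathcal{ALCHIF}$, replace (6) by
$$C_j\sqsubseteq\exists r_j^-.C_j,\qquad\mathrm{Fun}(r_j^-),\qquad C_{j-1}\sqsubseteq C_j\sqcap\exists s_j^-.\top.$$
The first argument now applies to a chain of predecessors and tiles the reflected quadrant. The countermodel is unchanged, by property 4. ∎

With nominals, cardinalities can carry the data, and no role needs to be imported.

**Theorem 3.** *If $P$ is unbounded, then $\mathrm{Ent}(P,\mathcal{ALCOIF})$ is RE-hard.*

*Proof.* Take a clock in $P$ and a two-counter machine. Following Minsky [1967] and Conway [1972], encode state $i$ with counters $x,y$ as $\pi_i2^x3^y$, for distinct primes $\pi_i\ge5$. A step multiplies this number by a positive rational determined by its residue modulo $6\prod_i\pi_i$.

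Call a number *halting* if the prime of the halting state divides it. Leave unchanged the halting numbers and the numbers not divisible by exactly one $\pi_i$. This gives a Presburger-definable, finite-to-one function $f:\mathbb N\to\mathbb N$. If $n_0$ encodes the initial configuration, the machine halts iff some $f^t(n_0)$ is halting.

**Encoding by numbers.** A *table* is a partial function from pairs $(c,j)$ of a colour and a residue to $\{0,\dots,\ell-1\}$. Number the tables $0,\dots,m-1$, giving the empty table number $0$.

The number $mn'+i$, with $0\le i<m$, *reports $n$ on $(c,j)$* if table $i$ maps $(c,j)$ to some $k$ with $f^k(n')=n$. A vector $(N_X)_{X\in\Sigma_j}$ of natural numbers *$j$-reports $n$* if

- $N_X=1$ for all $X\in S$, and
- for some colour $c$, every $N_X$ with $X\in\Sigma_j\setminus S$ reports $n$ on $(c,j)$.

Since $f$ is finite-to-one, only finitely many vectors $j$-report a given $n$. Define the following sets, all of which are Presburger-definable.

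- $A_j$ consists of the vectors $\bar x$ that $(j-1)$-report nothing.
- $B_j$ consists of the pairs $(\bar x,\bar y)$ such that $\bar x\notin A_j$ and, whenever $\bar x$ $(j-1)$-reports $n$, the number $n$ is not halting and $\bar y$ $j$-reports $f(n)$.
- $Y_0$ is the finite set of vectors that $0$-report $n_0$.

For each $\bar x$, only finitely many $\bar y$ satisfy $(\bar x,\bar y)\in B_j$.

By (F4), write each of these sets $Y$ as a finite union of linear sets. Let $Y^*$ be obtained by allowing arbitrary cardinals as coefficients of the periods. Every period of $A_j$ is nonzero, and every period of $B_j$ has a nonzero $\bar x$-part by the finiteness just noted. So, for a vector $\bar x$ of finite cardinals,
$$\bar x\in A_j^*\ \Rightarrow\ \bar x\in A_j,\qquad(\bar x,\bar y)\in B_j^*\ \Rightarrow\ (\bar x,\bar y)\in B_j.\tag{7}$$
Also $Y_0^*=Y_0$.

**The ontologies.** In an interpretation, let $\#_j$ be the vector of cardinalities of the concepts $\widehat X$ with $X\in\Sigma_j$. The axioms for $j$ will express
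$$\#_{j-1}\in A_j^*\quad\text{or}\quad(\#_{j-1},\#_j)\in B_j^*.\tag{8}$$
For $j=0$, they will also express that $\#_0\in Y_0$ if a private concept name $\mathit{Start}$ is nonempty.

All auxiliary symbols in the following construction are private. Take $\top\sqsubseteq\exists u.\{o\}$. A *flag* is a concept name $F$ with the axiom $F\equiv\exists u.(\{o\}\sqcap F)$, so it is either empty or the whole domain. A concept inclusion can be made conditional on a flag by adding the flag to its left side. In particular, a fresh functional and inverse functional role $s$ with
$$F\sqcap C\sqsubseteq\exists s.C',\qquad F\sqcap C'\sqsubseteq\exists s^-.C$$
enforces $|C|=|C'|$ when $F$ is nonempty.

For each linear set $b+\sum_i\mathbb Np_i$, take a flag and concept names $E_i$. Conditionally on the flag, partition the concept belonging to coordinate $k$ into $b[k]$ parts equinumerous with $\{o\}$ and, for each $i$, $p_i[k]$ parts equinumerous with $E_i$. Require $\top$ to be included in the union of the flags for $A_j$ and $B_j$. Require $\mathit{Start}$ to be included in the union of the flags for $Y_0$.

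Every model satisfies the intended conditions. Conversely, if these conditions hold with finite cardinalities over an infinite domain, then the auxiliary symbols can be interpreted so as to satisfy the axioms.

**Correctness.** We show that $O_{v_0}\models_{\mathcal N}\mathit{Start}\sqsubseteq\bot$ iff the machine halts.

Take a run with $\mathit{Start}$ nonempty in $\mathcal J_0$. We prove by induction that $\#_t$ in $\mathcal J_t$ is finite and $t$-reports $f^t(n_0)$. This holds for $t=0$. The vector $\#_t$ is the same in $\mathcal J_{t+1}$, where (7) and (8) give $(\#_t,\#_{t+1})\in B_{t+1}$. This proves the induction step and shows that $f^t(n_0)$ is not halting. So the machine does not halt.

Conversely, suppose it does not halt. For $q\in K$ and $X\in\mathrm{sig}(P)$, define a number $N_X(q)$ as follows.

- If $X\in S$, it is $1$ when $q\sim_Xp_0$ and $0$ otherwise.
- If $X\notin S$, consider the pairs $(p,t)$ with $p\in K_t$ and $p\sim_Xq$. If there are none, put $N_X(q)=0$. Otherwise let $t_0$ be their least time. By (C1), the assignments $(\chi(p),t\bmod\ell)\mapsto t-t_0$ define a table, say number $i$. Put $N_X(q)=mf^{t_0}(n_0)+i$.

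The vector $(N_X(q))_{X\in\Sigma_j}$ $j$-reports $n$ exactly when $q$ shows a time $t\equiv j$ with $n=f^t(n_0)$. The "if" direction follows from the definition, since all nodes of $\bigcup_tK_t$ are $\sim_S$-equivalent to $p_0$.

For "only if", each $X\in\Sigma_j\setminus S$ supplies a node $p_X\in K_{t_X}$ with $p_X\sim_Xq$, $t_X\equiv j$ and $n=f^{t_X}(n_0)$. These nodes have the same colour, so they coincide by (C2). Their times then coincide by (C1). The coordinates in $S$ give $q\sim_Sp_0$, so $q$ shows this time.

Over the domain $\mathbb N$, interpret $X$ at $q$ as $\{0,\dots,N_X(q)-1\}$, or as the identity on this set if $X$ is a role. If $\mathrm{last}(q)=v_j$, then (S1) and (S2) give $\#_{j-1}\in A_j$ or $(\#_{j-1},\#_j)\in B_j$. At $p_0$ we also have $\#_0\in Y_0$. Make $\mathit{Start}$ nonempty only at $p_0$, and interpret the auxiliary symbols accordingly. This realizes $K$, so the entailment fails by Lemma 1. ∎

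## 7 Reduction to Finite Ontologies

In this section we assume one of the following.

**(a)** The network is in $\mathcal{ALCIQ}$, and every $P_r$ is bounded.

**(b)** The network is in $\mathcal{ALCHIQ}$, and $P_{\mathrm{role}}$ is bounded.

The whole pattern may still be unbounded. We cover a sufficient part of its unfolding by overlapping finite windows, which only have to agree on concept names.

Let $v$ be the queried vertex. By defining fresh private concept names, we may assume that the query is $A\sqsubseteq B$ for concept names $A,B$. In case (a), we may also assume that each axiom mentions at most one role name. Both transformations take polynomial time and preserve entailment, since each model of an ontology expands to a model of the definitions.

Apply Lemma 2 to the subpatterns $P_r$ with $r\in\mathrm{sig}(P)$ in case (a), and to $P_{\mathrm{role}}$ in case (b). This gives $D$ and a prefix-closed set $T\subseteq U_P(v)$. The *window* of $p\in T$ is
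$$W(p)=\{q\mid pq\in T,\ |q|\le D\}\subseteq U_P(\mathrm{last}(p)).$$
Its *state* $\sigma(p)$ consists of $\mathrm{last}(p)$ and the last $\min(D,|p|)$ edges of $p$. The state determines $W(p)$, the ontology $O[W(p)]$, and the states of the children of $p$ in $T$.

In a model $\mathcal J$ of $O[W(p)]$, the *type* of an element $y$ is
$$\{(C,q)\mid q\in W(p),\ y\in\theta_q(C)^{\mathcal J}\},$$
where $C$ ranges over the concept names of the network and the pattern. A *candidate* is a pair $(\sigma(p),\Theta)$, where $\Theta$ is the set of all types realized in some such model.

For $pe\in T$, a type $\tau$ for $p$ *matches* a type $\tau'$ for $pe$ if
$$(C,eq)\in\tau\iff(C,q)\in\tau'\qquad\text{whenever }eq\in W(p).$$
Two sets of types match if each member of either set matches a member of the other. A set of candidates is *self-supporting* if, for each of its members $(\sigma(p),\Theta)$ and each $pe\in T$, it contains some $(\sigma(pe),\Theta')$ with $\Theta'$ matching $\Theta$.

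**Lemma 5.** *Under (a) or (b), $O_v\not\models_{\mathcal N}A\sqsubseteq B$ iff some self-supporting set contains a candidate $(\sigma(\varepsilon),\Theta)$ in which a type contains $(A,\varepsilon)$ but not $(B,\varepsilon)$.*

*Proof.* ($\Rightarrow$) By Lemma 1, take a realization $(\mathcal I_p)$ of $U_P(v)$ that refutes the query at $\varepsilon$. For $p\in T$, define $\mathcal J_p$ by $\theta_q(X)^{\mathcal J_p}=X^{\mathcal I_{pq}}$. This is a well-defined model of $O[W(p)]$. The candidates of these models form the required set.

($\Leftarrow$) Models of $\mathcal{ALCHIQ}$-ontologies are closed under disjoint unions. By the Löwenheim–Skolem theorem, each candidate therefore has a model with domain $\mathbb N$ that realizes exactly its types, each infinitely often.

Choose such models $\mathcal J_p$ by induction on $p\in T$, starting with the given candidate and using matching candidates for children. The models for $p$ and $pe$ realize the same restrictions of types to their common coordinates, each infinitely often. After permuting the domain of $\mathcal J_{pe}$, the two types of every element therefore match.

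For concept names, put $C^{\mathcal I_p}=\theta_\varepsilon(C)^{\mathcal J_p}$. Induction on $|q|$ gives
$$\theta_q(C)^{\mathcal J_p}=C^{\mathcal I_{pq}}\qquad\text{for }q\in W(p).\tag{9}$$
If $C\in\Sigma_e$, then $\theta_e(C)=\theta_\varepsilon(C)$, so $\mathcal I_p$ and $\mathcal I_{pe}$ agree on $C$.

For a role $r$, write $p=bq$, where $q$ is the longest suffix consisting of edges of $P_r$ in case (a), or of $P_{\mathrm{role}}$ in case (b). Since $p\in T$, we have $q\in W(b)$. Put
$$r^{\mathcal I_p}=\theta_q(r)^{\mathcal J_b}.$$
If $r\in\Sigma_e$, then $pe$ yields the same $b$, and $\theta_{qe}(r)=\theta_q(r)$. So $\mathcal I_p$ and $\mathcal I_{pe}$ agree on $r$.

Now take an axiom $\alpha\in O_{\mathrm{last}(p)}$. All its roles yield the same decomposition $p=bq$: in case (a) it has at most one role, and in case (b) the decomposition does not depend on the role. If it has no role, take $b=p$. By (9), $\mathcal I_p$ interprets each symbol $X$ of $\alpha$ as $\mathcal J_b$ interprets $\theta_q(X)$. Since $\mathcal J_b\models\theta_q(\alpha)$, we get $\mathcal I_p\models\alpha$.

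As $T$ is prefix-closed, agreement between parents and children makes $(\mathcal I_p)$ a realization of $T$. Restrict it to the closed set supplied by Lemma 2. By Lemma 1, $\mathcal I_\varepsilon\models_{\mathcal N}O_v$, and this model refutes $A\sqsubseteq B$. ∎

## 8 Membership Results

**Theorem 4.** *If every $P_r$ is bounded, then $\mathrm{Ent}(P,\mathcal{ALCIQ})$ is in 2ExpTime. If $P_{\mathrm{role}}$ is bounded, then $\mathrm{Ent}(P,\mathcal{ALCHIQ})$ is in 2ExpTime.*

*Proof.* Since $P$ is fixed, the number of states and the number of nodes in a window are bounded by constants. There are exponentially many types and doubly exponentially many sets $\Theta$.

To test whether $(\sigma(p),\Theta)$ is a candidate, view types as conjunctions of concept literals. Check that $\Theta\ne\emptyset$ and that each of its types is satisfiable with respect to
$$O[W(p)]\cup\Big\{\top\sqsubseteq\bigsqcup\Theta\Big\}.$$
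Closure under disjoint unions makes this test correct. The ontology has exponential size, so (F5) gives a doubly exponential running time.

Starting from all candidates, repeatedly delete those that lack a matching candidate for some child. This computes the greatest self-supporting set in doubly exponential time. Apply Lemma 5. ∎

**Theorem 5.** *If $P$ is bounded, then $\mathrm{Ent}(P,\mathcal{ALCHOIQ})$ is in coNExpTime.*

*Proof.* For each vertex $v$, fix a finite closed set $K\subseteq U_P(v)$ containing $\varepsilon$. By Lemma 1, $O_v\models_{\mathcal N}\varphi$ iff $O[K]\models\theta_\varepsilon(\varphi)$. The ontology $O[K]$ has size linear in the network, so (F5) applies. ∎

**Theorem 6.** *Let $P$ be a pattern and $\mathcal L$ a DL.*

1. *Suppose $\mathcal{EL}\subseteq\mathcal L\subseteq\mathcal{ALCIQ}$. Then $\mathrm{Ent}(P,\mathcal L)$ is in 2ExpTime if every $P_r$ is bounded, and is RE-complete otherwise.*
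2. *Suppose $\mathcal L\subseteq\mathcal{ALCHIQ}$ contains $\mathcal{ALCHQ}$ or $\mathcal{ALCHIF}$. Then $\mathrm{Ent}(P,\mathcal L)$ is in 2ExpTime if $P_{\mathrm{role}}$ is bounded, and is RE-complete otherwise.*
3. *Suppose $\mathcal{ALCOIF}\subseteq\mathcal L\subseteq\mathcal{ALCHOIQ}$. Then $\mathrm{Ent}(P,\mathcal L)$ is in coNExpTime if $P$ is bounded, and is RE-complete otherwise.*

*In each case, one can decide from $P$ which alternative holds.*

*Proof.* Entailment is always in RE, as observed by Kazakov and Ponomaryov: by Lemma 1, it is first-order consequence from the recursively enumerable theory $O[U_P(v)]$. The rest follows from Theorems 1–5 and Proposition 1. ∎

The first table of the introduction follows from Theorem 6 and Proposition 2, since acyclic subpatterns are bounded.

## 9 Conclusions

For three ranges of description logics, we have determined exactly which fixed patterns of imported concept and role names have decidable entailment. The test does not inspect the axioms, so a pattern that passes it remains safe when its ontologies are edited within the logic. A pattern that fails it admits no complete terminating reasoner.

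The classification does not cover transitive roles, role chains, imported individual names, or logics outside the three ranges, such as $\mathcal{ELH}$, $\mathcal{ALCH}$ and $\mathcal{ALCO}$. Lemma 3 does not depend on the logic and may be useful in those cases. We have also not determined the exact complexity for each decidable pattern.
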